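\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Convergence rate of multipole and local expansions for 2-D layered media Green's
functions with holomorphic densities: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Cho and Huang on the multipole and
local expansions of the two-dimensional layered media Green's function. The density in the
Sommerfeld integral is assumed to be bounded and holomorphic in two half-planes containing
the ends of the contour. If it has nonzero limits at infinity, or is asymptotic to a negative
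power, the ratio of the moduli of consecutive terms tends to $r/\rho$. Here $r$ is the distance
from the particle to its box center and $\rho$ is the modified distance from that center to
the far-field point. At low frequency, with uniform bounds on the density and $r/\rho$ bounded
by a number less than one, the truncation order exceeds the free-space order by at most a
constant, for every tolerance. The two orders differ by at most one if the density also
approaches a constant of modulus one at a first-order rate. All these statements come from
one comparison with Euler's integral for the Gamma function. The assumptions are verified for
the free-space, half-space and three-layered examples of Cho and Huang.
\end{abstract}

\end{frontmatter}

\section{Introduction}
The cost of a fast multipole method (FMM) \cite{GR,Rokhlin} depends on how many terms are kept
in its expansions. For the Helmholtz equation in free space, these terms are products of Bessel
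and Hankel functions, whose sizes are classical. In layered media, a Sommerfeld integral
replaces the Hankel function. For example, when a wave passes from a layer with wave number
$k_0$ into a layer with wave number $k$, the multipole basis function of order $p$ has the form
\[
\int_{-\infty}^{\infty} e^{i\lambda X-a\sqrt{\lambda^2-k^2}-b\sqrt{\lambda^2-k_0^2}}
\left(\frac{\lambda-\sqrt{\lambda^2-k_0^2}}{k_0}\right)^{p}
\frac{\sigma(\lambda)\,d\lambda}{4\pi\sqrt{\lambda^2-k^2}} .
\]
Here $X$ is the horizontal offset between the target and the box center, $a$ and $b$ are their
distances to the interface, and the density $\sigma$ describes the medium. Taking absolute
values inside the integral loses $X$. The difficulty is to show that the oscillation replaces
the vertical distance $a+b$ by the modified distance $\rho=\sqrt{X^2+(a+b)^2}$.

Cho and Huang \cite[Theorem 1]{CH} state that (a) the ratio of consecutive terms tends in
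modulus to $r/\rho$ for a particle at distance $r$ from its box center, and (b) at low frequency
about as many terms are needed as in free space. They outline a derivation by successive
changes of variable, a curved contour, and a Taylor expansion whose coefficients depend on $p$.
They omit the details.

The closest rigorous work is by Zhang, Wang and Cai \cite{ZWC}, who bound the error at order
$P$ by $(r/\rho)^P$ times a factor of polynomial growth. They prove separate estimates for
poles, bounded intervals and complex arcs, treat a target directly above the center, and then
reach the general position through the Cagniard--de Hoop transform. Their result also covers
translation operators and densities of polynomial growth, which we do not consider. As an upper
bound, it does not give the limit in (a). The three-dimensional Laplace equation is treated by
the same transform in \cite{WZC}. For the impedance half-plane, convergence can instead be
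derived from a line of images; see \cite{CHCC} and the recent explicit estimates of Xia, Wang,
Liu and Wang \cite{XWLW}.

We obtain both (a) and (b) from a single estimate. We take the quantity raised to the power $p$
as the variable of integration. Up to a negligible error and a normalizing factor, the basis
functions then become the moments
\[
\int_1^\infty e^{-\zeta\mu}\mu^{n-1}h(\mu)\,d\mu,\qquad |\zeta|=\rho,\quad n=|p|,
\]
of a bounded function $h$ that is \emph{independent of $n$}. Rotating one straight ray compares
this moment with $\Gamma(n)\zeta^{-n}$. The contour is never moved near a pole or a branch
point. No cases are needed for the direction of the target or the ordering of the wave numbers.

The ingredients are known. The substitution is the one behind Schl\"afli's integrals for Bessel
functions \cite[Chapter VI]{Watson}, and a remark in \cite{CH} uses it to interpret the
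multipole coefficients. That paper also predicts a Gamma integral as the leading term. Turning
oscillation into decay by moving the contour is the idea of \cite{CH,ZWC}, and boundedness of
the density in a half-plane is used for this purpose in \cite{WZC}. Our contribution is the
reduction to moments of a fixed function, with a remainder estimate that serves for both large
order and low frequency.

Two points in the statement of \cite{CH} have to be made precise. First, its derivation appeals
to analyticity without listing conditions, and convergence of $\sigma$ along the real axis is
not enough for (a). We assume that $\sigma$ is bounded and holomorphic in two half-planes. For
(a) we also assume that its limits are nonzero or that it is asymptotic to a negative power.
Second, (b) is qualitative. Theorem~\ref{thm} gives it a quantitative form, measuring the
truncation error by the sum of the moduli of the discarded terms.

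Section~\ref{sec:setup} defines the expansions and lists the assumptions, which are checked in
Section~\ref{sec:examples} for all the examples of \cite{CH}. The whole proof is in
Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes.

\section{Expansions of 2-D Layered Media Green's Functions}\label{sec:setup}

\noindent{\bf Sommerfeld Representation.}
For $\kappa>0$, let $s_\kappa=s_\kappa(\lambda)=\sqrt{\lambda^2-\kappa^2}$, with argument in
$[-\pi/2,\pi/2)$. This function is even. For $\re\lambda>\kappa$ it is holomorphic and lies in
the same quadrant as $\lambda$, so that
\begin{equation}\label{eq:root}
|s_\kappa-\lambda|=\frac{\kappa^2}{|s_\kappa+\lambda|}\le\frac{\kappa^2}{|\lambda|}.
\end{equation}
Let the target $\bx=(x,y)$ and the source $\bx_0=(x_0,y_0)$ lie in layers with wave numbers
$k>0$ and $k_0>0$. The general Green's function of \cite{CH} is
\begin{equation}\label{eq:G}
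G(\bx,\bx_0)=\int_{\cC}F(\lambda;\bx,\bx_0)\,d\lambda,\qquad
F=e^{i\lambda(x-x_0)-s_k(y+d)+s_{k_0}y_0}\frac{\sigma(\lambda)}{4\pi s_k},
\end{equation}
where $d$ is a constant and $y+d-y_0>0$. Other signs in front of $y$ or $y_0$ reduce to this
case by reflecting that coordinate.

Fix $K\ge2\max(k,k_0)$. The contour $\cC$ consists of $(-\infty,-K]$, a rectifiable path
$\cC_0$ from $-K$ to $K$ in the disk $|\lambda|\le K$, and $[K,\infty)$. Thus $\cC$ may be the
real line, or it may be indented around guided-mode poles.

\medskip\noindent{\bf Assumptions on the Density.}
We always assume (H1). The other two conditions are used only where stated.
\begin{itemize}
\item[(H1)] On the half-planes $|\re\lambda|\ge K$, the density is holomorphic and
$|\sigma|\le B$. Moreover, $\int_{\cC_0}|\sigma/s_k|\,|d\lambda|\le B$.
\item[(H2)] For some $m\ge0$ and $c_\pm\ne0$, we have $(\lambda/K)^m\sigma(\pm\lambda)\to c_\pm$
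as $\lambda\to\infty$ in each sector $|\arg\lambda|\le\vartheta<\pi/2$.
\item[(H3)] For some $c\neq0$, we have $|\sigma(\lambda)-c|\le BK/|\lambda|$ when
$|\re\lambda|\ge K$.
\end{itemize}
Clearly (H3) implies (H2) with $m=0$. Under (H1), that case of (H2) is simply the condition
of \cite{CH} that $\sigma$ converge along the real axis, with nonzero limits. Indeed, by
Montel's theorem \cite[\S5.23]{Titchmarsh}, a bounded holomorphic function on a right half-plane
that has a limit along the real axis has that limit in each smaller sector. The case $m>0$
accommodates densities whose limit is zero.

\medskip\noindent{\bf Multipole and Local Expansions.}
Put $w_\kappa=(\lambda+s_\kappa)/\kappa$, so that $w_\kappa^{-1}=(\lambda-s_\kappa)/\kappa$.
The generating function $e^{z(\tau-1/\tau)/2}=\sum_pJ_p(z)\tau^p$ \cite[9.1.41]{AS} gives
\begin{equation}\label{eq:gen}
e^{\pm r(i\lambda\cos\theta-s_\kappa\sin\theta)}
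=\sum_{p=-\infty}^\infty J_p(\kappa r)\,(ie^{i\theta}w_\kappa)^{\pm p}.
\end{equation}
Inserting this in Eq.~\eqref{eq:G} and integrating formally term by term leads to two series.

\begin{definition}[Multipole Expansion]
Let $(r,\theta)$ be the polar coordinates of $\bx_0$ about the source box center
$\bx_c^s=(x_c^s,y_c^s)$. The multipole expansion is
\[
\sum_p (ie^{i\theta})^{-p}J_p(k_0r)\,\Phi_p,\qquad
\Phi_p=\int_{\cC}w_{k_0}^{-p}\,F(\lambda;\bx,\bx_c^s)\,d\lambda .
\]
\end{definition}

\begin{definition}[Local Expansion]
Let $(r,\theta)$ be the polar coordinates of $\bx$ about the target box center
$\bx_c^t=(x_c^t,y_c^t)$. The local expansion is
\[
\sum_p (ie^{i\theta})^{p}J_p(kr)\,\Psi_p,\qquad
\Psi_p=\int_{\cC}w_{k}^{p}\,F(\lambda;\bx_c^t,\bx_0)\,d\lambda .
\]
\end{definition}

In each series, $J_p$ carries the wave number of the layer containing the box. This is how we
read $k_1$ and $k_2$ in \cite[Theorem 1]{CH}. Both bases are instances of
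\begin{equation}\label{eq:I}
I_p=\int_{\cC}w_\kappa^p\,e^{i\lambda X-as_k-bs_{k_0}}\frac{\sigma(\lambda)}{4\pi s_k}\,d\lambda,
\qquad \kappa\in\{k,k_0\},
\end{equation}
namely
\begin{align*}
\Phi_p&=I_{-p}&&\text{with}\quad(\kappa,X,a,b)=(k_0,\ x-x_c^s,\ y+d,\ -y_c^s),\\
\Psi_p&=I_{p}&&\text{with}\quad(\kappa,X,a,b)=(k,\ x_c^t-x_0,\ y_c^t+d,\ -y_0).
\end{align*}
We allow any real $X,a,b$ with $Y=a+b>0$, which makes the integrals converge. This includes the
variant of $\Psi_p$ printed in \cite{CH}, where $d$ is counted in $b$. Set
\[
\zeta=Y-iX,\qquad \rho=|\zeta|,\qquad q=r/\rho,\qquad L=|X|+|a|+|b|.
\]
Then $\rho$ is the modified distance, written $\tilde\rho$ in \cite{CH} for the local expansion.
We have $\rho\le L$, and $L\le\sqrt2\rho$ if $a,b\ge0$. Low frequency means that $KL$ is small.

\medskip\noindent{\bf Number of Expansion Terms.}
Following \cite{CH}, we measure convergence by the moduli of the terms, which do not depend on
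$\theta$. Define
\[
T_p=|J_p(\kappa r)I_p|,\qquad E_P=\sum_{|p|>P}T_p,\qquad
N(\varepsilon)=\min\{P\ge1:E_P\le\varepsilon\}.
\]
A superscript $0$ denotes the same quantities in free space, with the same $\kappa,r,X,a,b$.
There $\sigma=1$, $k=k_0=\kappa$, $\cC$ is the real line, and
$|I_p|=\frac14|H^{(1)}_p(\kappa\rho)|$ \cite[Eq.~(2.5)]{ZWC}.

\section{Examples of Admissible Densities}\label{sec:examples}
In each example below, $K$ is proportional to the frequency and $B$ stays bounded as the
frequency tends to zero.

\medskip\noindent{\bf Example 1: Free Space and the Dirichlet Half-space.}
Here $k=k_0$ and $\sigma=\pm1$. Take $K=2k$ and $\cC_0=[-K,K]$. Since
$\int_{-K}^{K}d\lambda/|s_k|=\pi+2\operatorname{arcosh}(K/k)$, conditions (H1) and (H3) hold
with $B=6$ and $c=\pm1$.

\medskip\noindent{\bf Example 2: The Impedance Half-space.}
Here $k=k_0$ and $\sigma=(s_k+ik\alpha)/(s_k-ik\alpha)$, with $\alpha>0$. Take $K=2k(1+\alpha)$
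and $\cC_0=[-K,K]$. On the real line $|\sigma|\le1$. On the half-planes, Eq.~\eqref{eq:root}
gives $|s_k-ik\alpha|\ge|\lambda|/4$, and hence $|\sigma-1|\le4K/|\lambda|$. So (H1) and (H3)
hold with $c=1$ and with $B$ depending only on $\alpha$.

\medskip\noindent{\bf Example 3: Three Layers.}
Let the wave numbers be $k_1\ne k_2\ne k_3$ and let the middle layer have thickness $D$. Write
$s_j$ for $s_{k_j}$, and put $u=e^{-2Ds_2}$ and
\[
R_j=\frac{s_j-s_{j+1}}{s_j+s_{j+1}}=\frac{k_{j+1}^2-k_j^2}{(s_j+s_{j+1})^2},\qquad j=1,2.
\]
With the hyperbolic functions expanded, the four densities of \cite[Example 4]{CH} are
\begin{align*}
\sigma_1&=\frac{R_1+R_2u}{1+R_1R_2u},&\sigma_2^t&=\frac{1-R_1}{1+R_1R_2u},\\
\sigma_2^b&=R_2\,\sigma_2^t,&\sigma_3&=(1-R_2)\,e^{D(s_3-s_2)}\sigma_2^t .
\end{align*}
Take $K=2\max k_j$ and note that $|u|\le1$. On the half-planes, Eq.~\eqref{eq:root} gives
$|R_j|\le K^2/(9|\lambda|^2)$ and $|s_3-s_2|\le K^2/(2|\lambda|)$. So all four densities are
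bounded and holomorphic there, and $\sigma_2^t$ and $\sigma_3$ satisfy (H3) with $c=1$. In
sectors we have $u\to0$ and $\lambda^2R_j\to(k_{j+1}^2-k_j^2)/4$. So $\sigma_1$ and $\sigma_2^b$
satisfy (H2) with $m=2$.

For $\cC_0$, take the upper semicircle on $[-K,0]$ followed by the lower semicircle on $[0,K]$.
This path passes the real singularities on the usual outgoing sides. Away from $0$ and $\pm K$
it has $\im\lambda^2<0$, so all the $s_j$ lie in the open fourth quadrant. At those three points
the $s_j$ are nonzero and have equal arguments. Hence $\re(s_j\bar s_{j+1})>0$, that is,
$|R_j|<1$, on all of $\cC_0$. By compactness, $1-|R_j|$ and $|s_j|/K$ have positive lower bounds
on $\cC_0$. By scaling, these bounds depend only on the ratios $k_1:k_2:k_3$. Thus (H1) holds
with $B$ depending only on these ratios and on an upper bound for $KD$.

\section{Analysis of the Multipole and Local Expansions}\label{sec:analysis}
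Since $w_\kappa(-\lambda)=-1/w_\kappa(\lambda)$, the substitution $\lambda\to-\lambda$ turns
$I_{-n}$ into $(-1)^nI_n$ with $X$, $\sigma$ and $\cC$ reflected. This preserves the
assumptions and exchanges $c_+$ and $c_-$. It therefore suffices to study $I_n$ for $n\ge1$.

\subsection{Comparison with Euler's Integral}
In this subsection we choose the unit of length so that $K=1$; then $k,k_0\le1/2$. The letter
$C$ and the implied constants depend only on $B$, on an upper bound for $L$, and on an upper
bound for $|c|$ when a constant $c$ is present.

\medskip\noindent{\bf Basis Functions as Moments.}
Put $\mu=(\lambda+s_\kappa)/2$, so that
\[
4\pi(\kappa/2)^nI_n=\int_{\cC}\mu^n e^{i\lambda X-as_k-bs_{k_0}}\frac{\sigma}{s_k}\,d\lambda .
\]
Cut $\cC$ at the point $\lambda=1+\kappa^2/4$, where $\mu=1$.

The part before the cut is $O(2^n)$. Indeed, $|\mu|\le2$ there. The exponential has modulus at
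most $e^{2L}$: on $\cC_0$ because $|\lambda|,|s_k|,|s_{k_0}|\le2$, and on the real pieces by
Eq.~\eqref{eq:root} and $Y>0$. Finally, $|\mu\sigma/s_k|$ has integral $O(B)$ over this part.
This follows from (H1), since $s_k\ge3|\lambda|/4$ on the real pieces and
$|\mu|\le1/(8|\lambda|)$ for $\lambda\le-1$.

After the cut we integrate in $\mu$. We have $\lambda=\mu+\kappa^2/(4\mu)$ and
$d\lambda=s_\kappa\,d\mu/\mu$, so
\begin{equation}\label{eq:moment}
4\pi(\kappa/2)^nI_n=\int_1^\infty e^{-\zeta\mu}\mu^{n-1}h(\mu)\,d\mu+O(2^n),
\end{equation}
where
\[
h(\mu)=\sigma(\lambda)\,\frac{s_\kappa}{s_k}\,
e^{iX(\lambda-\mu)-a(s_k-\mu)-b(s_{k_0}-\mu)} .
\]
If $\re\mu\ge1$ then $\re\lambda\ge1$, so $h$ is holomorphic on this half-plane. There
$|\lambda-\mu|\le1/(16|\mu|)$, and by Eq.~\eqref{eq:root} both $s_k$ and $s_{k_0}$ are within
$1/(3|\mu|)$ of $\mu$. Consequently
\begin{equation}\label{eq:h}
h(\mu)=\sigma(\lambda)\bigl(1+O(1/|\mu|)\bigr),\qquad\re\mu\ge1 .
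\end{equation}
In particular, $h$ is bounded.

\medskip\noindent{\bf Rotating the Ray.}
The factor $e^{-\zeta\mu}$ does not oscillate on the ray $\mu_t=1+(t-\rho)/\zeta$, $t\ge\rho$,
which lies in $\re\mu\ge1$. From $\zeta\mu_t=\zeta+(t-\rho)$ and $\re\zeta>0$ we get
\begin{equation}\label{eq:ray}
t/2\le\rho|\mu_t|\le t,\qquad |e^{-\zeta\mu_t}|\le e^{\rho-t}.
\end{equation}

\begin{lemma}\label{lem}
Assume (H1) with $K=1$. Let $m\ge0$, $c\in\mathbb C$ and $g(\mu)=\mu^mh(\mu)-c$. If
$\nu=n-m\ge1$, then
\begin{equation}\label{eq:key}
\left|\frac{4\pi(\kappa/2)^n\zeta^\nu}{\Gamma(\nu)}\,I_n-c\right|
\le C\,\frac{2^n\rho^\nu}{\Gamma(\nu)}
+C\int_\rho^\infty\frac{e^{-t}t^{\nu-1}}{\Gamma(\nu)}\,|g(\mu_t)|\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Euler's integral is $\int_0^\infty e^{-\zeta\mu}\mu^{\nu-1}d\mu=\Gamma(\nu)\zeta^{-\nu}$, and
its part over $[0,1]$ has modulus at most $1$. Subtracting $c$ times this identity from
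Eq.~\eqref{eq:moment} gives
\[
4\pi(\kappa/2)^nI_n-c\,\Gamma(\nu)\zeta^{-\nu}
=\int_1^\infty e^{-\zeta\mu}\mu^{\nu-1}g(\mu)\,d\mu+O(2^n).
\]
In the sector between $[1,\infty)$ and the ray $\mu_t$, the function $\mu^{\nu-1}g$ is
holomorphic with polynomial growth, and $\re(\zeta(\mu-1))\ge Y|\mu-1|$. By Cauchy's theorem we
may integrate along the ray instead. Multiply by $\zeta^\nu/\Gamma(\nu)$, take absolute values,
and use Eq.~\eqref{eq:ray} and $|d\mu_t|=dt/\rho$.
\end{proof}

\subsection{Decay Rates and Truncation Orders}
We apply Lemma~\ref{lem} three times, arguing with $K=1$ and displaying the results in the
original units. For $z>0$ and $n\ge1$ we use
\begin{equation}\label{eq:J}
J_n(z)=\frac{(z/2)^n}{n!}\,\beta_n,\qquad |\beta_n|\le1,\qquad|\beta_n-1|\le e^{z^2/(4n)}-1 .
\end{equation}
The first bound is \cite[9.1.62]{AS}, and the second follows from the power series of $J_n$.
Note also that the weight $e^{-t}t^{\nu-1}/\Gamma(\nu)$ has total mass one on $(0,\infty)$.

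\medskip\noindent{\bf A Bound for All Orders.}
Take $m=c=0$. Then $g=h$ is bounded, so the right side of Eq.~\eqref{eq:key} is at most $C$.
By Eq.~\eqref{eq:J},
\begin{equation}\label{eq:all}
T_{\pm n}\le C\,\frac{q^n}{n},\qquad n\ge1 .
\end{equation}

\medskip\noindent{\bf Large Orders.}
Assume (H2), and take its $m$ and $c=c_+$. By Eq.~\eqref{eq:h}, the continuous function
$g(\mu_t)$ tends to $0$ as $t\to\infty$. The mass of the weight on any fixed interval $[0,t_0]$
is at most $t_0^\nu/\Gamma(\nu+1)$, which tends to $0$ as $n\to\infty$. So the right side of
Eq.~\eqref{eq:key} tends to $0$. Since $\Gamma(n-m)/n!\sim n^{-m-1}$, Eq.~\eqref{eq:J} gives
\begin{equation}\label{eq:large}
T_{\pm n}\sim\frac{|c_\pm|(K\rho)^m}{4\pi}\,\frac{q^n}{n^{m+1}},\qquad n\to\infty .
\end{equation}

\medskip\noindent{\bf Low Frequencies.}
Assume (H3), $KL\le1$ and $q<1$. Take $m=0$ and the $c$ of (H3), which satisfies $|c|\le B$.
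By Eqs.~\eqref{eq:h} and \eqref{eq:ray}, $|g(\mu_t)|\le C/|\mu_t|\le C\rho/t$. For $n\ge2$, the
right side of Eq.~\eqref{eq:key} is therefore at most $C(2\rho)^n/(n-1)!+C\rho/(n-1)$, which is
$O(\rho/n)$. Since $\kappa r\le\rho\le1$, we also have $\beta_n=1+O(\rho/n)$. Hence
\begin{equation}\label{eq:low}
T_{\pm n}=\frac{q^n}{4\pi n}\left(|c|+O\Bigl(\frac{K\rho}{n}\Bigr)\right),\qquad n\ge2,
\end{equation}
with an implied constant depending only on $B$.

\medskip
These three estimates yield the theorem. Parts (1) and (2) correspond to the two parts of
\cite[Theorem 1]{CH}, and part (3) identifies the sums of the series.

\begin{theorem}\label{thm}
Assume (H1), $Y>0$ and $r>0$. For each expansion, let $\rho$ be its modified distance and
$q=r/\rho$.

\smallskip\noindent{\bf (1)} If (H2) holds, then as $p\to+\infty$,
\[
\frac{|J_{p+1}(k_0r)\Phi_{p+1}|}{|J_p(k_0r)\Phi_p|}\to\frac r\rho,\qquad
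\frac{|J_{p+1}(kr)\Psi_{p+1}|}{|J_p(kr)\Psi_p|}\to\frac r\rho .
\]
The same holds as $p\to-\infty$, with $p-1$ in place of $p+1$. If also $q<1$, then
$N(\varepsilon)/N^0(\varepsilon)\to1$ as $\varepsilon\to0$.

\smallskip\noindent{\bf (2)} Let $q\le q_0<1$. There are $\delta>0$ and an integer $j$,
depending only on $B$ and $q_0$, such that $KL\le\delta$ implies
\[
N(\varepsilon)\le N^0(\varepsilon)+j\qquad\text{for all }\varepsilon>0 .
\]
If (H3) holds, and $\delta$ may also depend on $|c|$, then $KL\le\delta$ implies
\[
\bigl|N(|c|\varepsilon)-N^0(\varepsilon)\bigr|\le1\qquad\text{for all }\varepsilon>0 .
\]

\noindent{\bf (3)} If $q<1$ and $y+d-y_0>0$, each expansion converges to $G(\bx,\bx_0)$. Keeping
the terms $|p|\le P$ leaves an error of at most
\[
E_P\le\frac{C\,q^{P+1}}{(P+1)(1-q)},
\]
where $C$ depends only on $B$ and on an upper bound for $KL$.
\end{theorem}

\begin{proof}
By Example 1, with $2\kappa\le K$ in place of $K$, Eqs.~\eqref{eq:large} and \eqref{eq:low}
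also apply to the free-space terms, with $m=0$ and $c=c_\pm=1$.

(1) The ratios follow from Eq.~\eqref{eq:large}. That equation also gives $E_P^{1/P}\to q$ when
$q<1$, so $N(\varepsilon)\sim\log\varepsilon/\log q$. The same holds for $N^0$.

(2) Let $S_P=\frac1{2\pi}\sum_{n>P}q^n/n$, so that $S_{P+1}\le q_0S_P$. Define $\eta\in(0,1)$ by
$q_0(1+\eta)=1-\eta$. For small $\delta$, Eq.~\eqref{eq:low} puts $E_P^0/S_P$ in
$[1-\eta,1+\eta]$ for all $P\ge1$. By Eq.~\eqref{eq:all}, $E_{P+j}\le Cq_0^jS_P\le E_P^0$ as
soon as $Cq_0^j\le1-\eta$. This proves the first claim. Under (H3), for small $\delta$,
Eq.~\eqref{eq:low} puts $E_P/(|c|S_P)$ in the same interval. Then $E_{P+1}\le|c|E_P^0$ and
$|c|E_{P+1}^0\le E_P$, which proves the second.

(3) The bound on $E_P$ follows by summing Eq.~\eqref{eq:all}. The series \eqref{eq:gen}
converges uniformly on $\cC_0$. On the rest of $\cC$, the moduli of its terms sum to at most
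$2e^{r|\lambda|}$ by Eq.~\eqref{eq:J}, while the remaining factor of the integrand is bounded by
a constant times $e^{-Y|\lambda|}$. Termwise integration therefore shows that the expansion
equals $G$ when $r<Y$.

Now let the particle move, with the center and the far-field point fixed. By Eq.~\eqref{eq:all},
the expansion is a locally uniform limit of Helmholtz solutions in the disk $r<\rho$. So it is
itself a solution, and hence real analytic. Differentiation under the integral shows that $G$
solves the same equation in the half-plane $y+d-y_0>0$. The two functions agree for $r<Y$, so
they agree on the intersection of the disk and the half-plane, which is convex.
\end{proof}

\noindent{\bf Remark:} Convergence of $\sigma$ along the real axis does not by itself imply
part (1). Fix $X\ne0$, take $\cC$ to be the real line, and let
\[
\sigma(\lambda)=1+e^{-i\lambda X}\frac{K^2}{K^2+\lambda^2},
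\]
which tends to $1$. The second summand produces the integral \eqref{eq:I} with $X$ replaced by
$0$ and with a density satisfying (H1) and (H2) for $m=2$. By Eq.~\eqref{eq:large} it dominates,
so the ratio tends to $r/Y>r/\rho$. Nor can (H2) simply be dropped. For $\ell>0$, the density
$e^{-\ell s_k}$ satisfies (H1) and tends to $0$ along the real axis, but it changes $Y$ to
$Y+\ell$.

\medskip\noindent{\bf Remark:} The first bound in part (2) is necessarily one-sided. If (H2)
holds with $m>0$, Eq.~\eqref{eq:large} gives $E_P/E^0_{P+j}\to0$ for each fixed $j$. Hence
$N^0(\varepsilon)-N(\varepsilon)\to\infty$ as $\varepsilon\to0$. The layered expansion then
needs fewer terms than the free-space one, although the ratio of the two orders tends to one.

\section{Conclusion}\label{sec:conclusion}
For densities that are bounded and holomorphic in two half-planes, one substitution and one
rotation give the estimate \eqref{eq:key} for the layered media basis functions. Under (H2) it
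yields the exact large-order behavior of the terms. Under (H3) it yields their low-frequency
behavior, uniformly in the order. Its constants do not deteriorate as $Y/|X|\to0$, so the
truncation bounds also apply to boxes close to an interface. We have not treated the errors of
the translation operators or the three-dimensional problem.

\end{document}
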